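# Ensembling versus All Other Learners in Multi-Study Prediction: Sharp Efficiency Bounds under Unknown Random Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

When a predictor is trained on several heterogeneous studies, a transition point determines whether merging the studies or ensembling study-specific learners is more accurate. Neither is better than the mixed effects predictor that knows the covariance of the random effects. We ask how much of this gap can be closed by any learner that does not know the covariance. Consider $K$ studies with $P$ predictors whose Gram matrices agree up to a factor $\kappa$. The equally weighted ensemble has efficiency at least $4\kappa/(\kappa+1)^2$ at every test point. We show that no learner has a better guarantee if $P\ge K+2$ and the random effects may be correlated, and we give a version of this result for individual designs. For uncorrelated random effects, the same conclusion holds in the limit $P/K\to\infty$. For fixed $\kappa$, the unavoidable loss of efficiency is of order $\min(1,P/K)$. If only one variance is unknown, or if the aim is only to match the better of merging and ensembling, the worst-case price is a factor asymptotic to $c_*\log\kappa$, with an explicit constant $c_*\approx0.428$.

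## Introduction

Prediction models are increasingly trained on collections of studies that record the same variables but differ in how the predictors relate to the outcome. One can merge the studies and train a single learner, or train a learner on each study and average the predictions (Patil and Parmigiani, 2018). Guan, Parmigiani and Patil (2019) compared these approaches under a mixed effects model and found a transition point in the variance of the random effects, above which ensembling is better. Shyr et al. (2022) extended the comparison to boosting, and Ramchandran and Mukherjee (2021, 2026) studied it under covariate shift. Dobriban and Sheng (2021) computed the efficiency lost by averaging when there is no heterogeneity. These papers compare particular learners and leave open whether some other learner is better than both.

The natural candidate is a fitted mixed effects model (Swamy, 1970). Guan et al. expect a correctly specified one to be more efficient than merged or ensembled least squares in general. They also note that their analysis takes the set of predictors with random effects as known and the random effects as uncorrelated. The room for improving on their results therefore depends on the cost of not knowing the covariance.

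This cost has been studied in meta-analysis. For one predictor, Rukhin (2014) measured a learner's error in excess of the known-variance optimum as a fraction of the same excess for the unweighted average. He showed that for $K>3$ the average is not minimax and the minimax fraction is at least $2/(K-1)$. With several parameters, Copas et al. (2018) quantified the gain from a joint analysis when the covariances are given. Boca, Pfeiffer and Sampson (2017) found that estimating the between-study covariance can erode this gain. In a related problem, Armstrong, Kline and Sun (2023) combined an unbiased estimator with a precise estimator of unknown fixed bias. Building on Bickel (1983), they showed that the price of adaptation is logarithmic in the ratio of the variances.

In this paper, we prove lower bounds on prediction error that apply to all learners in the multivariate problem. They show that Rukhin's conclusion is reversed when there are more predictors than studies: a simple ensemble can be exactly optimal, however large $K$ is. The price of adaptation is then linear in the imbalance between the studies. We also determine how many studies are needed to do better, and the exact worst-case price of imitating the transition rule from data.

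## Problem Definition

### General Notation

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\mathbf 1$ for a vector of ones. The letters $c$ and $C$ denote positive absolute constants.

### Data Generating Model

We use the linear model of Guan et al. with Gaussian random effects and errors. For $K\ge2$ independent studies,

$$Y_k=X_k\beta+X_k\gamma_k+\epsilon_k,\qquad \gamma_k\sim N(0,G),\qquad \epsilon_k\sim N(0,\sigma_\epsilon^2I),$$

where $\gamma_k$ and $\epsilon_k$ are independent. Each $X_k$ is fixed with full column rank $P$, and $\sigma_\epsilon^2$ is known. A predictor without a random effect corresponds to a zero row and column of $G$. The study-specific least squares estimators are sufficient and satisfy

$$\hat\beta_k=\beta+\gamma_k+e_k,\qquad e_k\sim N(0,S_k),\qquad S_k=\sigma_\epsilon^2(X_k^TX_k)^{-1}.$$

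A *design* consists of $S_1,\dots,S_K$, which can be any positive definite matrices, and a test point $x_0\ne0$. For $\kappa>1$, we call the design *$\kappa$-balanced* if $\kappa^{-1}\Sigma\preceq S_k\preceq\Sigma$ for some $\Sigma$ and all $k$. For example, studies with the same empirical second moments are $\kappa$-balanced if their sizes differ by at most a factor $\kappa$. Throughout,

$$\rho=\frac{\kappa-1}{\kappa+1},\qquad\text{so that}\qquad 1-\rho^2=\frac{4\kappa}{(\kappa+1)^2}.$$

We write $\mathcal G_{\rm all}$ for the set of positive semidefinite matrices and $\mathcal G_{\rm diag}$ for the diagonal ones.

### Prediction Models

A *learner* $\hat\theta$ is any estimator of $\theta=x_0^T\beta$. It may be nonlinear, biased or randomized, and it may depend on the design. The ensemble with weights $w_k$ summing to one and the merged least squares learner are

$$\hat\theta_w=\sum_kw_kx_0^T\hat\beta_k,\qquad \hat\theta_{\rm merge}=\sum_km_k^T\hat\beta_k,\qquad m_k=S_k^{-1}\Big(\sum_lS_l^{-1}\Big)^{-1}x_0 .$$

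We write $\hat\theta_{\rm ens}$ for the ensemble with $w_k=1/K$. The *oracle* $\hat\theta_G$ is the generalized least squares estimator based on the true $G$. It is minimax when $G$ is known, and its variance is

$$V(G)=x_0^T\Big\{\sum_k(G+S_k)^{-1}\Big\}^{-1}x_0 .$$

### Performance Metric

The mean squared prediction error at $x_0$ in a new study is $x_0^TGx_0+\sigma_\epsilon^2+R(\hat\theta)$, where $R(\hat\theta)=E(\hat\theta-\theta)^2$. Only the last term depends on the learner. We denote it by $R_{\rm ens}(G)$ and $R_{\rm merge}(G)$ for the two basic learners. The *guaranteed efficiency* of a learner over a class $\mathcal G$, and its best possible value on a given design, are

$$\mathrm{Eff}(\hat\theta;\mathcal G)=\inf_{\beta\in\mathbb R^P,\,G\in\mathcal G}\frac{V(G)}{R(\hat\theta)},\qquad \mathrm{Eff}^*(\mathcal G)=\sup_{\hat\theta}\mathrm{Eff}(\hat\theta;\mathcal G).$$

An upper bound on $\mathrm{Eff}^*$ is thus a lower bound on the error of every learner. Let $\mathcal E_{\rm all}(K,P,\kappa)$ and $\mathcal E_{\rm diag}(K,P,\kappa)$ be the infima of $\mathrm{Eff}^*(\mathcal G_{\rm all})$ and $\mathrm{Eff}^*(\mathcal G_{\rm diag})$ over $\kappa$-balanced designs.

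## Results

### Overview

Proposition 1 records what ensembles guarantee. Theorems 1 and 2 show that this guarantee cannot be improved when predictors outnumber studies, for correlated and uncorrelated random effects respectively. Theorem 3 treats the opposite regime. Theorem 4 covers a single unknown variance and the transition rule, and Proposition 2 shows what changes with a second unknown variance. All proofs are in Appendix A. We use the following notation:

$$v_k=x_0^TS_kx_0,\qquad w_k^*=\frac{v_k^{-1}}{\sum_lv_l^{-1}},\qquad E_0=V(0)\sum_kv_k^{-1},\qquad D=\dim\operatorname{span}(m_1,\dots,m_K).$$

The $w_k^*$ are the optimal weights of Guan et al. at $G=0$. The number $E_0\le1$ is the efficiency of that ensemble relative to merging when there is no heterogeneity.

### Main Results: Unknown Covariance

**Proposition 1.** *For every design and all weights summing to one,*

$$\mathrm{Eff}(\hat\theta_w;\mathcal G_{\rm all})\ge\min\Big\{\frac1{K\sum_kw_k^2},\ \frac{V(0)}{\sum_kw_k^2v_k}\Big\}.$$

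*On a $\kappa$-balanced design, $\mathrm{Eff}(\hat\theta_{\rm ens};\mathcal G_{\rm all})\ge1-\rho^2$.*

The second statement is a form of the classical Kantorovich bound for misspecified weights (Tukey, 1948; Marshall and Olkin, 1990). The ensemble makes no use of the information about $G$ in the data, so one might expect its guarantee to be easy to beat.

**Theorem 1.** *Suppose $P\ge K+D-1$, which holds for every design if $P\ge2K-1$. Then*

$$\mathrm{Eff}^*(\mathcal G_{\rm all})\le E_0 .$$

*If also $E_0K\sum_k(w_k^*)^2\le1$, then equality holds and is attained by the ensemble with weights $w_k^*$.*

Under these conditions, the efficiency that ensembling gives up on homogeneous studies is exactly the price of not knowing $G$. The conditions hold for the least favorable designs and also for typical random ones.

**Corollary 1.**

1. *For all $K\ge2$, $\kappa>1$ and $P\ge K+2$,*
$$\mathcal E_{\rm all}(K,P,\kappa)=\frac{4\kappa}{(\kappa+1)^2}.$$
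2. *Suppose each $X_k$ has $N$ rows, all drawn independently of each other and of $x_0$ from one nonsingular centered Gaussian law. Let $K$ be fixed and $N\to\infty$ with $P/N\to\alpha\in(0,1)$. With probability tending to one, the ensemble with weights $w_k^*$ attains $\mathrm{Eff}^*(\mathcal G_{\rm all})$ exactly. This value converges in probability to $K(1-\alpha)/(K-\alpha)$.*

The limit in part 2 is the efficiency that Dobriban and Sheng (2021) obtained for averaging. Here it bounds the guarantee of every learner. Part 1 also shows that Rukhin's minimax fraction equals one on the least favorable design, since a smaller fraction would give an efficiency above $1-\rho^2$.

The proof of Theorem 1 uses correlations between the random effects. The next result shows that they are not needed when $P$ is large.

**Theorem 2.** *For all $K\ge2$, $P\ge1$ and $\kappa>1$,*

$$\frac{4\kappa}{(\kappa+1)^2}\ \le\ \mathcal E_{\rm diag}(K,P,\kappa)\ \le\ \frac{4\kappa}{(\kappa+1)^2}+160\,\frac{K+\log P}{P}.$$

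*The upper bound holds even if the number of random effects is known and all of them have the same known variance.*

In our construction, all candidate covariances give the same average heterogeneity $\operatorname{tr}(G)/P$, the same transition point and the same optimal ensemble weights. The learner lacks only the list of predictors that have random effects.

**Theorem 3.** *For all $K\ge2$, $P\ge5$ and $\kappa>1$,*

$$c\rho^4\min(1,P/K)\ \le\ 1-\mathcal E_{\rm diag}(K,P,\kappa)\ \le\ 1-\mathcal E_{\rm all}(K,P,\kappa)\ \le\ C\kappa^4\min(1,P/K).$$

*Moreover, on every $\kappa$-balanced design there is a learner such that, for all $\beta$ and $G$,*

$$R(\hat\theta)-V(G)\le C\kappa^3\,\frac PK\,\{R_{\rm ens}(G)-V(G)\}.\tag{1}$$

For fixed $\kappa$, the oracle can therefore be matched asymptotically if and only if $P/K\to0$. Once $K\ge C\kappa^3P$, the learner in (1) is at least as good as the equally weighted ensemble for every $G$.

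### Special Case: One Unknown Variance and the Transition Rule

In the equal variances case of Guan et al., $G=\sigma^2G_0$ with $G_0$ known. This case reduces to a scalar problem. So does the problem of matching $\min(R_{\rm merge},R_{\rm ens})$, which is the error of the transition rule when $G$ is known.

For independent $\xi\sim N(0,1)$ and $\eta\sim N(0,h)$ and a function $\delta$, let $\psi(\delta,h)=E\{\delta(\xi+\eta)-\xi\}^2$. With $\varepsilon=(1-\rho^2)/\rho^2$, define

$$L_1(\kappa)=\inf_\delta\sup_{h\ge0}\frac{\varepsilon+\psi(\delta,h)}{\varepsilon+h/(1+h)},\qquad L_2(\kappa)=\inf_\delta\sup_{h\ge0}\frac{\varepsilon+\psi(\delta,h)}{\varepsilon+\min(h,1)}.$$

**Theorem 4.** *In parts 1 and 2, the design ranges over $\kappa$-balanced designs with any $K$ and $P$.*

1. *The maximum over designs and over $G_0$ of $1/\mathrm{Eff}^*(\{\sigma^2G_0:\sigma^2\ge0\})$ is $L_1(\kappa)$.*
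2. *The maximum over designs of*
$$\inf_{\hat\theta}\ \sup_{\beta,\,G\in\mathcal G_{\rm all}}\ \frac{R(\hat\theta)}{\min\{R_{\rm merge}(G),R_{\rm ens}(G)\}}$$
*is $L_2(\kappa)$. The same holds with $\mathcal G_{\rm diag}$.*
3. *As $\kappa\to\infty$, both $L_1(\kappa)$ and $L_2(\kappa)$ equal $c_*\log\kappa+O(\sqrt{\log\kappa})$, where*
$$c_*=2\max_{u>0}\frac{\Pr(\chi_3^2\le u)}{u}\approx0.428 .$$

These scalar problems are random effects analogues of the one in Armstrong, Kline and Sun (2023), where the bias is fixed and the corresponding constant is 2. The logarithmic price does not extend to two unknown variances.

**Proposition 2.** *For every $\kappa>1$ there is a $\kappa$-balanced design with $K=2$ and $P=3$ on which*

$$\mathrm{Eff}^*\big(\{\operatorname{diag}(0,1,0),\operatorname{diag}(0,0,1)\}\big)\le 24/\kappa .$$

### Interpretation

When the $S_k$ differ, the sampling error of the ensemble is correlated with the differences between the study-specific coefficients. Merging uses these differences to cancel part of that error, as in the covariance adjustment of Rao (1967). Random effects contaminate the differences, and this produces the transition point.

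The oracle can remove the contamination by reading it off other coefficients. A learner without $G$ must first estimate the regression of one group of random effects on another, with one observation per study. If this regression has $K-1$ regressors and an intercept, it fits any data perfectly, and the differences become useless. This is the mechanism behind Theorem 1. For Theorem 2 we build a similar regression from uncorrelated random effects. Its coefficients are signs that record which member of a pair of predictors is heterogeneous.

The proof of Theorem 1 also shows that, when $D\ge2$, merging has guaranteed efficiency zero. It further shows that choosing the better of merging and the optimally weighted ensemble guarantees no more than $E_0$, even when the choice is made with $G$ known.

## Discussion

Guan et al. showed that ensembling is better than merging when heterogeneity is high. Our results give a second rationale for ensembling, which needs no estimate of heterogeneity. When predictors sufficiently outnumber studies, its worst-case efficiency cannot be improved by restricted maximum likelihood, a Bayesian hierarchical model, stacking or any other method. Two improvements remain available. The transition rule can always be imitated at a logarithmic price, and the oracle can be approached when studies greatly outnumber predictors.

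These are worst-case statements, and a fitted mixed effects model may do much better at a particular $G$. The covariances used for Theorem 1 are singular with large nonzero eigenvalues, and the designs used for Theorem 2 are strongly collinear. The lower bounds leave $\beta$ unrestricted and concern a single test point. We do not claim them for the average error over a full-rank test design. The upper bounds on error do extend to any test design, by summing over its rows. Finally, the two sides of Theorem 3 match in $P$ and $K$ but not in $\kappa$, and the maxima in Theorem 4 are attained at $K=2$. The sharp dependence on $\kappa$ with many studies remains open.

## Appendix A: Calculations and Proofs

### Linear Learners and Proof of Proposition 1

A linear learner $\sum_ka_k^T\hat\beta_k$ is unbiased when $\sum_ka_k=x_0$. Its error is then $\sum_ka_k^T(G+S_k)a_k$, and $V(G)$ is the minimum of this expression. The minimizer is characterized by $(G+S_k)a_k$ being the same for all $k$.

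Call $\sum_kd_k^T\hat\beta_k$ a *contrast* if $\sum_kd_k=0$. The characterization shows that $\hat\theta_G$ is independent of all contrasts. As in Kackar and Harville (1984), it follows that

$$R(\hat\theta)=V(G)+E(\hat\theta-\hat\theta_G)^2\tag{2}$$

whenever $\hat\theta-\hat\theta_G$ is a function of the contrasts and of independent randomization.

If $\sum_ka_k=x_0$, then $\sum_ka_k^TGa_k\ge x_0^TGx_0/K$ by convexity, and $\sum_ka_k^TS_ka_k\ge V(0)$. Hence

$$V(G)\ge x_0^TGx_0/K+V(0).$$

Comparing this term by term with $R(\hat\theta_w)=x_0^TGx_0\sum_kw_k^2+\sum_kw_k^2v_k$ gives the first claim of Proposition 1.

For the second, change coordinates so that $\Sigma=I$. The eigenvalues of $S_k$ lie in $[\kappa^{-1},1]$, so $S_k+\kappa^{-1}S_k^{-1}\preceq(1+\kappa^{-1})I$. With $W=K^{-1}\sum_kS_k^{-1}$, this gives

$$K^{-1}\sum_kS_k\preceq(1+\kappa^{-1})I-\kappa^{-1}W\preceq\frac{(\kappa+1)^2}{4\kappa}W^{-1},$$

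where the last step is checked on each eigenvalue of $W$. Therefore $R_{\rm ens}(0)\le V(0)/(1-\rho^2)$, and the first claim applies. ∎

### Proof of Theorem 1

Choose an invertible matrix $T$ whose first row is $x_0^T$ and whose first $P-K+1$ rows span a space containing every $m_k$. This is possible because $x_0=\sum_km_k$ and $D\le P-K+1$. Write

$$T\hat\beta_k=(t_k,y_k,z_k)\in\mathbb R\times\mathbb R^{P-K}\times\mathbb R^{K-1}.$$

Then $m_k^T\hat\beta_k=\alpha_kt_k+\pi_k^Ty_k$, with $\sum_k\alpha_k=1$ and $\sum_k\pi_k=0$.

For $M>1$, put a prior on $(\beta,G)$ by setting

$$T\beta=(\theta,\ M\mu_y,\ M^2\mu_z),\qquad T\gamma_k=(0,\ MB_yg_k,\ M^2B_zg_k),\qquad g_k\sim N(0,I_{K-1}).$$

Here $\theta\sim N(0,M^2)$, the vectors $\mu_y,\mu_z$ and matrices $B_y,B_z$ have standard normal entries, and all these variables are independent. The matrix $G$ is the covariance of $\gamma_k$ given $(B_y,B_z)$. The square matrix $B_z$ is almost surely invertible.

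*The oracle.* Given $(B_y,B_z)$, consider the linear estimator

$$\hat\theta_{\rm merge}-M^{-1}\sum_k\pi_k^TB_yB_z^{-1}z_k .$$

It is unbiased because $\sum_k\pi_k=0$. Its random effects cancel exactly, so its variance tends to $V(0)$ as $M\to\infty$. Thus $V(G)\to V(0)$ almost surely. Since $x_0^TGx_0=0$, we also have $V(G)\le R_{\rm ens}(G)=R_{\rm ens}(0)$. By dominated convergence, the prior mean of $V(G)$ tends to $V(0)$.

*An arbitrary learner.* Reveal $g=(g_1,\dots,g_K)$, which can only lower the Bayes risk. The $K\times K$ matrix $\Gamma$ with rows $(1,g_k^T)$ is almost surely invertible. Given $g$, the data and $\theta$ are jointly Gaussian, and $(y,z)$ is independent of $\theta$.

Each coordinate of $(y_k,z_k)$, viewed as a vector indexed by $k$, is the sum of its sampling error and an independent vector with covariance $M^2\Gamma\Gamma^T$ or $M^4\Gamma\Gamma^T$. These added vectors are independent across coordinates. The covariance of $(y,z)$ is therefore at least $M^2\lambda_{\min}(\Gamma\Gamma^T)I$, while its cross-covariance with $t$ does not depend on $M$. It follows that

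$$\Phi_M:=\operatorname{cov}(t\mid y,z,g,\theta)\to\operatorname{diag}(v_1,\dots,v_K).$$

The posterior variance of $\theta$ is $(M^{-2}+\mathbf 1^T\Phi_M^{-1}\mathbf 1)^{-1}$. By Fatou's lemma, the lower limit of the Bayes risk is at least $1/\sum_kv_k^{-1}$.

Now average the inequality $\mathrm{Eff}(\hat\theta;\mathcal G_{\rm all})\,R(\hat\theta)\le V(G)$ over the prior and let $M\to\infty$. This gives $\mathrm{Eff}(\hat\theta;\mathcal G_{\rm all})\le E_0$. The statement about equality follows from Proposition 1, because $\sum_k(w_k^*)^2v_k=1/\sum_kv_k^{-1}$. ∎

Under this prior every weighted ensemble has error at least $1/\sum_kv_k^{-1}$. If $D\ge2$, some $\pi_k$ is nonzero, and $R_{\rm merge}(G)\ge M^2\sum_k\|B_y^T\pi_k\|^2\to\infty$ almost surely. This proves the two claims at the end of the Interpretation section.

### Proof of Corollary 1

Let

$$u_k=\begin{pmatrix}\cos(2\pi k/K)\\ \sin(2\pi k/K)\end{pmatrix},\qquad C_k=\begin{pmatrix}1&\rho u_k^T\\ \rho u_k&I_2\end{pmatrix}.\tag{3}$$

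Then $\sum_ku_k=0$, and $C_k$ has eigenvalues $1-\rho$, $1$ and $1+\rho$. The design with $S_k=\operatorname{diag}(C_k,I)$ and $x_0=(1,0,\dots,0)^T$ is therefore $\kappa$-balanced. The vectors $(1,-\rho u_k^T,0)^T/K$ sum to $x_0$, and $S_k$ maps the $k$th one to $(1-\rho^2)x_0/K$. Hence they are the $m_k$. This gives $D\le3$, $v_k=1$ and $V(0)=(1-\rho^2)/K$, so $E_0=1-\rho^2$. Part 1 follows from Theorem 1 and Proposition 1.

For part 2, let $\Sigma_X$ be the covariance of the rows and put $b=\sigma_\epsilon^2x_0^T\Sigma_X^{-1}x_0$. By the standard distribution of a quadratic form in an inverse Wishart matrix, $b/v_k\sim\chi^2_{N-P+1}$ and $b/V(0)\sim\chi^2_{KN-P+1}$. Thus $E_0\to K(1-\alpha)/(K-\alpha)<1$ and $K\sum_k(w_k^*)^2\to1$ in probability. Both conditions of Theorem 1 hold with probability tending to one. ∎

### Proof of Theorem 2

The following lemma is also used for Theorem 3.

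**Lemma 1.** *Let $P\ge5$, $r=\lfloor(P-1)/4\rfloor$, $n=2K$ and $\nu=1-\rho$. For $a\in(0,1)$, put $A=\nu a/(1-a)$ and $\ell=-\log(1-a)-a$. If $\ell\le r/(4n)$, then*

$$\mathcal E_{\rm diag}(K,P,\kappa)\le1-\frac{\rho^2A}{1-\rho^2+A}+\frac{8(na^2+2\ell)}{r}.\tag{4}$$

*Proof. Step 1: the design.* Let $x_0=(1,0,\dots,0)^T$ and let $t_k$ be the first coordinate of $\hat\beta_k$. Split the next $4r$ coordinates into vectors $b_{ki}^+,b_{ki}^-\in\mathbb R^r$ for $i=1,2$. Any remaining coordinates have no random effects and independent $N(0,1)$ sampling errors, and they play no role.

Let $H$ be an $(r-1)\times r$ matrix with orthonormal rows orthogonal to $\mathbf 1$. For $M>1$, make the invertible change of coordinates

$$y_{ki}=\sqrt{A/r}\;\mathbf 1^T(b_{ki}^++b_{ki}^-),\qquad z_{ki}=M(b_{ki}^+-b_{ki}^-),\qquad z'_{ki}=M^{-1}H(b_{ki}^++b_{ki}^-).$$

Define $S_k$ by requiring the sampling error of $(t_k,y_k,z_k,z_k')$ to have covariance $\operatorname{diag}(C_k,I)$, with $C_k$ as in (3). This design is $\kappa$-balanced.

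For $s\in\{-1,1\}^r$, define a diagonal matrix $G_s$ in the original coordinates. For both values of $i$, it assigns variance one to coordinate $j$ of $b_{ki}^+$ if $s_j=1$, and to coordinate $j$ of $b_{ki}^-$ if $s_j=-1$. All other variances are zero.

Under $G_s$, the random effect in $b_{ki}^+-b_{ki}^-$ is a vector $g_{ki}\sim N(0,I_r)$. The random effect in $b_{ki}^++b_{ki}^-$ is the entrywise product of $s$ and $g_{ki}$. In particular, the random effect in $y_{ki}$ is

$$\eta_{ki}=\sqrt{A/r}\;s^Tg_{ki}\sim N(0,A).$$

*Step 2: the oracle.* The estimator

$$\frac1K\sum_k\Big\{t_k-\rho\sum_{i=1}^2u_{ki}\big(y_{ki}-M^{-1}\sqrt{A/r}\;s^Tz_{ki}\big)\Big\}$$

is unbiased and contains no random effects. Computing its variance gives

$$V(G_s)\le(1-\rho^2+\rho^2A/M^2)/K.\tag{5}$$

*Step 3: Fisher information.* Take $\beta=\theta x_0$ and draw $s$ uniformly. The data $\mathcal D=(t,y,z,z')$ then form a smooth location family in $\theta$. Let $J$ be its Fisher information. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of $J$ and the information of the prior. Letting the prior spread out, we obtain

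$$\mathrm{Eff}^*(\{G_s\})\le J\max_sV(G_s).\tag{6}$$

We bound $J$ at $\theta=0$. Since $C_k\succeq\nu I$, the sampling error of $(t_k,y_k)$ can be written as $\sqrt\nu(\zeta_k,\xi_k)+e_k'$, where $(\zeta_k,\xi_k)\sim N(0,I_3)$ and $e_k'$ is an independent centered Gaussian vector. The score for $\theta$ is $\nu^{-1/2}\sum_kE(\zeta_k\mid\mathcal D)$.

Changing the sign of all Gaussian variables of study $k$ preserves the joint law. It changes the sign of $E(\zeta_k\mid\mathcal D)$ and leaves $E(\zeta_l\mid\mathcal D)$ unchanged for $l\ne k$. The terms of the score are therefore orthogonal, and

$$J=\nu^{-1}E\|E(\zeta\mid\mathcal D)\|^2 .$$

The law of $(\zeta,t,y)$ is Gaussian and does not depend on $s$. The information in $(t,y)$ alone is

$$J_0=\nu^{-1}E\|E(\zeta\mid t,y)\|^2=\frac K{\operatorname{var}(t_1\mid y_1)}=\frac{K(1+A)}{1+A-\rho^2}.$$

By orthogonality of conditional expectations,

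$$J-J_0=\nu^{-1}E\|E(\zeta\mid\mathcal D)-E(\zeta\mid t,y)\|^2 .$$

Given $(t,y)$, the vector $\zeta$ is Gaussian with covariance at most $I$. The Kullback–Leibler divergence of any law from such a Gaussian is at least half the squared distance between their means, by the Donsker–Varadhan formula applied to linear functions. Writing $\mathsf I$ for mutual information, we get

$$J-J_0\le2\nu^{-1}\,\mathsf I(\zeta;z,z'\mid t,y)\le2\nu^{-1}\,\mathsf I(\zeta,t,y;z,z').$$

Put $y^\circ=(\eta+\sqrt\nu\,\xi)/\sqrt{A+\nu}$. The triple $(\zeta,t,y)$ is a function of $y^\circ$ and $(\zeta,e')$, and $(\zeta,e')$ is independent of $(y^\circ,z,z')$. By data processing,

$$J\le J_0+2\nu^{-1}\,\mathsf I(y^\circ;z,z').\tag{7}$$

*Step 4: mutual information.* We use a second moment calculation of the kind applied to sparse regression by Reeves, Xu and Zadik (2019). Given $s$, the $n$ vectors $(y^\circ_{ki},z_{ki}/M,z'_{ki})$ are independent with a common law $N(0,I+F_s)$. Since $A/(A+\nu)=a$, as $M\to\infty$,

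$$F_s\to\sqrt a\,(f_0f_s^T+f_sf_0^T),\qquad f_0=(1,0,0),\qquad f_s=(0,s/\sqrt r,0).$$

In particular, $\|F_s\|<1$ for large $M$.

Mutual information is at most the divergence of the joint law from any product law. By Jensen's inequality, this divergence is at most the logarithm of the second moment of the likelihood ratio under the product law. Take the standard Gaussian as the product law, and let $s'$ be an independent copy of $s$. A Gaussian integral gives

$$\mathsf I(y^\circ;z,z')\le\log E\det(I-F_sF_{s'})^{-n/2}\ \longrightarrow\ \log E(1-aq)^{-n},\qquad q=s^Ts'/r .$$

For the limit, note that $F_sF_{s'}\to a(qf_0f_0^T+f_sf_{s'}^T)$, so the determinant tends to $(1-aq)^2$.

For $|q|\le1$, the power series gives $-\log(1-aq)\le aq+\ell q^2$. Also $Ee^{\lambda q}\le e^{\lambda^2/(2r)}$ for all real $\lambda$. With $Z\sim N(0,1)$ independent of $q$,

$$
\begin{aligned}
E(1-aq)^{-n}&\le E\exp\{(na+\sqrt{2n\ell}\,Z)q\}\le E\exp\Big\{\frac{(na+\sqrt{2n\ell}\,Z)^2}{2r}\Big\}\\
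&=\Big(1-\frac{2n\ell}r\Big)^{-1/2}\exp\Big\{\frac{n^2a^2}{2r(1-2n\ell/r)}\Big\}.
\end{aligned}
$$

Since $2n\ell/r\le1/2$, the logarithm of the last expression is at most $n(na^2+2\ell)/r$.

Now combine (5), (6) and (7) and let $M\to\infty$. The term $(1-\rho^2)J_0/K$ equals the first two terms of (4). The coefficient of the mutual information is $2(1-\rho^2)/(\nu K)\le8/n$. This proves (4). ∎

We turn to Theorem 2, whose lower bound is Proposition 1. If $\lfloor(P-1)/4\rfloor<9n$, then $P\le72K$ and the upper bound exceeds one. Otherwise take $a=1-n/r$. Then $\ell\le\log(r/n)\le r/(4n)$, so Lemma 1 applies. Since $\nu\le1-\rho^2\le2\nu$,

$$1-\frac{\rho^2A}{1-\rho^2+A}=1-\rho^2+\frac{\rho^2(1-\rho^2)}{1-\rho^2+A}\le1-\rho^2+2(1-a).$$

Hence $\mathcal E_{\rm diag}\le1-\rho^2+(10n+16\log P)/r$. The bound follows from $n=2K$ and $r\ge P/8$. Every $G_s$ has exactly $2r$ random effects of variance one, which gives the last claim. ∎

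### Proof of Theorem 3

*The loss is unavoidable.* Apply Lemma 1 with $a=\rho^2\min(1,r/n)/48$. Then $\ell\le a^2\le r/(4n)$ and $A/(1-\rho^2+A)\ge a/2$. Since $n\ge4$,

$$\mathcal E_{\rm diag}\le1-\frac{\rho^2a}2+\frac{12na^2}r\le1-\frac{\rho^2a}4 .$$

Together with $r/n\ge P/(16K)$, this proves the first inequality of the theorem. The second is immediate. The third follows from (1), because Proposition 1 gives $R_{\rm ens}(G)\le\kappa V(G)$.

*Construction of the learner in (1).* If $K<40P$, the ensemble itself satisfies (1). Assume $K\ge40P$, change coordinates so that $\kappa^{-1}I\preceq S_k\preceq I$, and put $\Omega=G+I$.

Fix a set $\mathcal A$ of $m=\lceil K/2\rceil$ studies. For $k\notin\mathcal A$, add independent $N(0,I-S_k)$ noise to $\hat\beta_k$, which produces independent $N(\beta,\Omega)$ vectors. Let $\hat\Omega$ be their sample covariance, and let $\hat G=(\hat\Omega-I)_+$, where the positive part is taken on eigenvalues. Let $\hat a_k^{\mathcal A}$, $k=1,\dots,K$, be the generalized least squares weights based on $\hat G$. With $\bar\beta_{\mathcal A}$ the mean of the $\hat\beta_k$ over $\mathcal A$, define

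$$\hat\theta=\hat\theta_{\rm ens}+\frac{K-1}{m-1}\binom Km^{-1}\sum_{\mathcal A}\sum_{k\in\mathcal A}(\hat a_k^{\mathcal A})^T(\hat\beta_k-\bar\beta_{\mathcal A}).$$

If the oracle weights $a_k$ are used in place of $\hat a_k^{\mathcal A}$, this formula returns $\hat\theta_G$. To see this, write the inner sum as $m^{-1}\sum_{k<l\in\mathcal A}(a_k-a_l)^T(\hat\beta_k-\hat\beta_l)$. Each pair lies in a fraction $m(m-1)/\{K(K-1)\}$ of the sets $\mathcal A$, so the correction to $\hat\theta_{\rm ens}$ becomes $\sum_k(a_k-x_0/K)^T\hat\beta_k$.

For a family $d=(d_k)$, write $\|d\|_\Omega^2=\sum_kd_k^T\Omega d_k$. The weights $\hat a^{\mathcal A}$ are independent of the studies in $\mathcal A$. Moreover, $G+S_k\preceq\Omega$, and centering a family over $\mathcal A$ does not increase its norm. Using (2), Jensen's inequality and $(K-1)/(m-1)\le3$, we get

$$R(\hat\theta)-V(G)\le9\max_{\mathcal A}E\|\hat a^{\mathcal A}-a\|_\Omega^2 .\tag{8}$$

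*Error in the weights.* Fix $\mathcal A$. Let $W=\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}$, $\omega=\|W-I\|$ and $\mu=\lambda_{\min}(W)$. We have $\hat G-G=\hat\Omega-\Omega+(I-\hat\Omega)_+$ and $0\preceq(I-\hat\Omega)_+\preceq\omega I$. Hence

$$\|\Omega^{-1/2}(\hat G-G)\Omega^{-1/2}\|\le2\omega,\qquad \hat G+S_k\succeq\kappa^{-1}(\hat G+I)\succeq\kappa^{-1}\mu\,\Omega .$$

Put $d_k=\hat a_k^{\mathcal A}-a_k$ and $a_k^\circ=a_k-x_0/K$. The $d_k$ sum to zero, while $(\hat G+S_k)\hat a_k^{\mathcal A}$ and $(G+S_k)a_k$ are each constant in $k$. Therefore

$$\sum_kd_k^T(\hat G+S_k)d_k=-\sum_kd_k^T(\hat G-G)a_k^\circ ,$$

which gives $\|d\|_\Omega\le2\kappa(\omega/\mu)\|a^\circ\|_\Omega$. Since $\Omega\preceq\kappa(G+S_k)$, equation (2) gives $\|a^\circ\|_\Omega^2\le\kappa\{R_{\rm ens}(G)-V(G)\}$. By (8), it remains to show that $E(\omega/\mu)^2\le CP/K$.

The matrix $W$ has the law of $Z^TZ/n'$, where $Z$ is an $n'\times P$ standard Gaussian matrix and $n'=\lfloor K/2\rfloor-1\ge K/3\ge13P$. With probability at least $1-2e^{-x^2/2}$, all singular values of $Z$ lie within $\sqrt P+x$ of $\sqrt{n'}$ (Davidson and Szarek, 2001, Theorem II.13). Integrating gives $E\omega^4\le C(P/K)^2$. For $x\ge1$, Halko, Martinsson and Tropp (2011, Proposition 10.4) give

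$$\Pr\Big\{\mu^{-1/2}\ge\frac{e\,n'}{n'-P+1}\,x\Big\}\le x^{-(n'-P+1)} .$$

The exponent $n'-P+1$ is at least 13, so $E\mu^{-4}\le C$. The Cauchy–Schwarz inequality completes the proof. ∎

### Proof of Theorem 4

*A decomposition.* Let $\bar\gamma$ be the mean of the $\gamma_k$, and put $d_k=x_0/K-m_k$. Define

$$N_0=x_0^T\bar\gamma+\sum_km_k^Te_k,\qquad N_1=\sum_kd_k^Te_k,\qquad N_2=\sum_kd_k^T\gamma_k .$$

Then $\hat\theta_{\rm ens}-\theta=N_0+N_1$ and $\hat\theta_{\rm merge}-\theta=N_0-N_2$. The variable $N_0$ is independent of all contrasts of the $e_k$ and of the $\gamma_k$, so $N_0,N_1,N_2$ are independent.

Let $b=\operatorname{var}(N_0)\ge V(0)$ and $\Delta=\operatorname{var}(N_1)=R_{\rm ens}(0)-V(0)$. The number $\Delta$ is known, and Proposition 1 gives $b\ge\varepsilon\Delta$. If $\Delta=0$, the ensemble, the merged learner and the oracle coincide, so assume $\Delta>0$. Because $b\ge\varepsilon\Delta$, for any $L\ge1$,

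$$\varepsilon+x\le L(\varepsilon+x')\quad\Longrightarrow\quad b+\Delta x\le L(b+\Delta x').\tag{9}$$

Taking $h=0$ shows that $L_1$ and $L_2$ are at least one.

*Upper bound in part 2.* Use the learner

$$\hat\theta_{\rm ens}-\sqrt\Delta\;\delta\big\{(\hat\theta_{\rm ens}-\hat\theta_{\rm merge})/\sqrt\Delta\big\}.$$

With $h=\operatorname{var}(N_2)/\Delta$, its error is $b+\Delta\psi(\delta,h)$. The benchmark is $b+\Delta\min(h,1)$. Apply (9) and optimize over $\delta$.

*Upper bound in part 1.* On the space of families $(d_k')$ that sum to zero, choose a basis that is orthonormal for the form $\sum_kd_k'^TS_kd_k'$ and orthogonal for the form $\sum_kd_k'^TG_0d_k'$. This is a multivariate version of the canonical form in Rukhin (2014). The corresponding contrasts are $U_i=\xi_i+\eta_i$, where all terms are independent, $\xi_i\sim N(0,1)$ and $\eta_i\sim N(0,h_i)$. In this basis $N_1=\sum_i\alpha_i\xi_i$, with known coefficients satisfying $\sum_i\alpha_i^2=\Delta$. The oracle variance is the conditional variance of $N_0+N_1$ given the contrasts:

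$$V(G)=b+\sum_i\alpha_i^2\frac{h_i}{1+h_i}.$$

By symmetry and convexity, replacing $\delta$ by its odd part does not increase $\psi$. For odd $\delta$, the errors $\delta(U_i)-\xi_i$ are independent and centered. The learner $\hat\theta_{\rm ens}-\sum_i\alpha_i\delta(U_i)$ then has error $b+\sum_i\alpha_i^2\psi(\delta,h_i)$. Apply (9) for each $i$ and average with weights $\alpha_i^2/\Delta$.

*Lower bounds in parts 1 and 2.* We use the Hunt–Stein theorem for translations (Kiefer, 1957). For a loss $(\hat\theta-\theta)^2/B(G)$ with $B>0$, it states that the minimax risk over $(\beta,G)$ is unchanged if we restrict to translation equivariant learners. By convexity these may be taken nonrandomized, so they equal $\hat\theta_{\rm ens}$ minus a function of the contrasts.

Take $K=P=2$, $x_0=(1,0)^T$, $G=\operatorname{diag}(0,h)$, and

$$S_1=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad S_2=\begin{pmatrix}1&-\rho\\ -\rho&1\end{pmatrix}.$$

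Write $(\hat\beta_1-\hat\beta_2)/\sqrt2=(U_t,U_y)$. Computing covariances gives

$$U_y=\xi+\eta,\qquad \sqrt2\,(\hat\theta_{\rm ens}-\theta)=\rho\xi+\sqrt{1-\rho^2}\,\zeta,\tag{10}$$

where $\xi,\zeta,U_t\sim N(0,1)$ and $\eta\sim N(0,h)$ are independent. Averaging over $U_t$ cannot increase the error. So it suffices to consider $\hat\theta_{\rm ens}-\rho\,\delta(U_y)/\sqrt2$, whose error is $(\rho^2/2)\{\varepsilon+\psi(\delta,h)\}$. After division by $\rho^2/2$, the quantities $V(G)$, $R_{\rm merge}(G)$ and $R_{\rm ens}(G)$ are $\varepsilon+h/(1+h)$, $\varepsilon+h$ and $\varepsilon+1$. This design therefore attains $L_1$ and $L_2$.

*Part 3.* Let $\lambda=\log(1/\varepsilon)=\log\kappa+O(1)$. Let $F$ be the distribution function of $\chi_3^2$, so that $E(Z^2;Z^2\le u)=F(u)$ for $Z\sim N(0,1)$. With $U=\xi+\eta$,

$$\psi(\delta,h)=\frac h{1+h}+E\Big\{\delta(U)-\frac U{1+h}\Big\}^2.\tag{11}$$

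Since $L_2\le L_1$, it suffices to bound $L_1$ from above and $L_2$ from below.

For the upper bound, let $\delta(x)=x$ for $|x|\le T$ and $\delta(x)=0$ otherwise, where $T^2=2\lambda+2\sqrt\lambda$. With $u=T^2/(1+h)$, equation (11) becomes $\psi=\{h+h^2F(u)+1-F(u)\}/(1+h)$. Hence

$$\frac{\varepsilon+\psi(\delta,h)}{\varepsilon+h/(1+h)}\le1+hF(u)+\frac{1-F(u)}{\varepsilon+h}.$$

The middle term is at most $T^2F(u)/u\le c_*(\lambda+\sqrt\lambda)$. If $h\ge\lambda^{-1/2}$, the last term is at most $\sqrt\lambda$. Otherwise $u\ge2\lambda$, and the last term is at most $e^\lambda\{1-F(2\lambda)\}=O(\sqrt\lambda)$.

The lower bound is a constrained risk argument in the spirit of Bickel (1983) and Brown and Low (1996). Since $c_*<1$, we may restrict to functions $\delta$ whose supremum in the definition of $L_2$ is at most $\lambda$. Then $\psi(\delta,0)\le\lambda\varepsilon$. Now let $T^2=2\lambda-2\log\lambda$. On $[-T,T]$ the standard normal density is at least $\lambda\varepsilon/\sqrt{2\pi}$, so

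$$\int_{-T}^T\{\delta(x)-x\}^2dx\le\sqrt{2\pi}.$$

For every $h$, the density of $U$ is at most $1/\sqrt{2\pi}$. Hence $E[\{\delta(U)-U\}^2;|U|\le T]\le1$. Let $u_*$ maximize $F(u)/u$, and choose $1+h=T^2/u_*$. For large $\lambda$, equation (11) and the triangle inequality on the event $|U|\le T$ give

$$\psi(\delta,h)\ge\Big[\Big\{\frac{h^2F(u_*)}{1+h}\Big\}^{1/2}-1\Big]^2=c_*\lambda-O(\sqrt\lambda).$$

The denominator in $L_2$ is at most $1+\varepsilon$, which completes the proof. ∎

### Proof of Proposition 2

Write $\hat\beta_k=(t_k,b_k^+,b_k^-)$ and take $x_0=(1,0,0)^T$. Put $y_k=b_k^++b_k^-$ and $z_k=M(b_k^+-b_k^-)$. Give the sampling error of $(t_k,y_k)$ the covariance used for (10), and give $z_k$ an independent $N(0,1)$ sampling error. This design is $\kappa$-balanced.

Label the two candidate covariances by $s=\pm1$. Then (10) holds with $\eta=sg$, where $g\sim N(0,1)$. The third contrast $U_z=(z_1-z_2)/\sqrt2$ equals $Mg$ plus independent $N(0,1)$ noise. The estimator $\hat\theta_{\rm ens}-\rho(U_y-sU_z/M)/\sqrt2$ shows that $2V(G_s)\le1-\rho^2+M^{-2}$.

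By the Hunt–Stein theorem it suffices to consider equivariant learners. Draw $s$ uniformly and reveal $g$. Since $\xi=U_y-sg$, twice the average error is at least

$$1-\rho^2+\rho^2E\{g^2\operatorname{var}(s\mid g,U_y)\}.$$

Here $\operatorname{var}(s\mid g,U_y)=\operatorname{sech}^2(gU_y)$. Given $g$, the density of $U_y$ relative to the standard normal is $e^{-g^2/2}\cosh(gU_y)$. Let $Z\sim N(0,1)$ be independent of $g$. Using $\operatorname{sech}x\ge e^{-x^2/2}$ and Jensen's inequality,

$$E\{\operatorname{var}(s\mid g,U_y)\mid g\}=e^{-g^2/2}E\{\operatorname{sech}(gZ)\mid g\}\ge e^{-g^2}.$$

Since $E(g^2e^{-g^2})=3^{-3/2}$, twice the average error is at least $3^{-3/2}$. The guaranteed efficiency is therefore at most $3^{3/2}(1-\rho^2+M^{-2})$. For large $M$ this is at most $6(1-\rho^2)\le24/\kappa$. ∎
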